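# A Training Set Is Worth log n Full-Batch Steps: Tight Excess Risk Bounds for Lookahead and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

The test performance of lookahead has been explained as a balance between optimization error and generalization error. We determine what any such balance can achieve when the individual losses are smooth but not convex. For full-batch training, we prove that $n$ samples are worth only $\Theta(\log n)$ exact gradient steps on the population risk, whatever the optimizer and however long it runs. The best dimension-free excess risk is therefore $n^{-\Theta(1/\sqrt\kappa)}$ for strongly convex risks, $\Theta(1/\log^2 n)$ for convex risks, and $n^{-\Theta(1/\kappa)}$ under the Polyak-Łojasiewicz condition, where $\kappa$ is the condition number. The convex bound holds even if every individual loss is weakly quasi-convex. On that class SGD needs $O(1/\epsilon)$ samples, while every full-batch method needs $\exp(\Omega(1/\sqrt\epsilon))$. We also analyze minibatch lookahead on the same class. With batch size $b$, inner rate $\eta$ and outer rate $\alpha$, its worst-case excess risk is $\widetilde\Theta(b/(\alpha\eta n))$ over a wide parameter range, regardless of the number of epochs.

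## 1 Introduction

Models are commonly trained by minimizing an empirical risk in place of the population risk:

$$F_S(\theta)=\frac1n\sum_{i=1}^n\ell(\theta;z_i),\qquad F(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\theta;z).$$

Lookahead [1] runs an inner optimizer for $k$ steps and then moves its slow weights a fraction $\alpha$ toward the result. Zhou et al. [2] bounded its excess risk by an optimization term plus a stability term. They treated strongly convex, convex and Polyak-Łojasiewicz (PŁ) training losses, and analyzed a locally regularized variant, SLRLA, under PŁ and weak quasi-convexity. They also suggested that a similar balance is available for any inner optimizer.

Their analysis raises a basic question. With convex losses, an optimizer can reuse its data for a long time and still generalize. With nonconvex losses, stability bounds deteriorate exponentially in the total step length. Is this a weakness of the analysis, or of particular optimizers? Could averaging, regularization or a better inner optimizer overcome it when the landscape is benign? We show that the limit is real.

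**Our Contributions.** Firstly, we give a general reduction from iteration lower bounds to sample lower bounds. Every smooth zero-chain that is affine near the starting point is the population risk of a problem on which full-batch methods discover only $O(\log n)$ coordinates. Conversely, $\Omega(\log n)$ steps are always safe. This gives the following rates.

| Population risk | Error after $t$ exact steps | Best full-batch excess risk |
|---|---|---|
| Strongly convex | $e^{-\Theta(t/\sqrt\kappa)}$ | $n^{-\Theta(1/\sqrt\kappa)}$ |
| Convex | $\Theta(1/t^2)$ | $\Theta(1/\log^2n)$ |
| PŁ | $e^{-\Theta(t/\kappa)}$ | $n^{-\Theta(1/\kappa)}$ |

Secondly, we prove the convex lower bound with losses that are all weakly quasi-convex about a common minimizer. The test loss is then convex, and no training loss has a spurious stationary point. To our knowledge, this is the first exponential separation in sample complexity between SGD and all full-batch methods on such a class.

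Finally, we determine the worst-case excess risk of minibatch lookahead on this class, up to a logarithm. In the range we characterize, decreasing $\alpha$ or $\eta$, or increasing $b$, makes it worse, and training longer does not compensate.

## 2 Related Work

**Generalization Analysis of Algorithms.** Stability analyses cover SGD [4] and lookahead [2, 3]. Instability on nonconvex losses is known [5, 6], but instability alone does not imply a large test error. If all training losses satisfy the PŁ condition, accurate optimizers generalize [6, 7]. Assumptions on the population risk can be transferred by uniform convergence when $n$ exceeds the dimension [8]. Our basic full-batch instances have dimension only $O(n\log n)$.

**Separations Between Optimizers.** On nonsmooth convex losses, gradient descent [9] and all full-batch methods [10] need $\Omega(\epsilon^{-4})$ iterations, although $O(\epsilon^{-2})$ samples suffice. Sekhari et al. [11] proved a polynomial sample separation between SGD and gradient descent. Multi-pass SGD and gradient descent can overfit nonsmooth convex losses [12, 13]. In the other direction, full-batch training can beat one-pass SGD on single-index models [14].

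**Techniques.** Code vectors indexed by samples come from Feldman [15]. Letting an iterate encode the sample and then receive sample-dependent gradients appears in [16, 17]. Zero-chains and random rotations are standard [18, 19], and our PŁ chain combines the links of [19] with the geometric weights of [20]. Our main new ingredient is a family of sample-dependent subspaces whose tilt doubles along the chain. It keeps every loss smooth and leaves the population risk exactly unchanged.

## 3 Notations and Preliminaries

Throughout, $n\ge2$ and training starts at $0$. The letters $c,C$ and the symbols $O(\cdot),\lesssim$ involve only absolute constants. We write $w_{>j}$ for the coordinates of $w$ after the $j$-th, and use $w_{\ge j}$ and $\nabla_{>j}$ similarly. The excess risk is $\varepsilon_{\rm exc}(\theta)=F(\theta)-\min F$, and $G^2=\mathbb E\|\nabla\ell(0;z)\|^2$.

**Smoothness, PŁ Condition and Weak Quasi-Convexity.** A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\mu$-PŁ if $2\mu(f-\min f)\le\|\nabla f\|^2$.

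**Definition 1.** The class $\mathcal P(L,R)$ consists of problems with convex $F$ and a point $\theta^*$, $\|\theta^*\|\le R$, such that every loss is $L$-smooth and satisfies

$$\ell(\theta^*;z)=0,\qquad 0\le\ell(\theta;z)\le\langle\nabla\ell(\theta;z),\theta-\theta^*\rangle\quad\text{for all }\theta.$$

Thus every loss, and hence every $F_S$, is $1$-weakly-quasi-convex (star-convex) about $\theta^*$.

**Definition 2.** A function $f$ on $\mathbb R^m$ is a *zero-chain* if, for every $j$, $w_{\ge j}=0$ implies $\nabla_{>j}f(w)=0$.

**Full-Batch Methods.** A *full-batch method* accesses the problem only by querying $F_S$ and $\nabla F_S$. We consider two kinds.

- A *span method* keeps its queries and output in the span of earlier gradients. It may make any number of queries. Examples are gradient descent, momentum methods, and lookahead or SLRLA built on them.
- A *$(Q,B)$-method* is any randomized algorithm that makes $Q$ queries, with queries and output of norm at most $B$. It may use Adam updates or inject noise, for example.

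**Lookahead.** Round $t$ sets $v_0=\theta_{t-1}$, takes $k$ steps $v_{\tau+1}=v_\tau-\eta g_\tau$, and sets $\theta_t=(1-\alpha)\theta_{t-1}+\alpha v_k$. In the minibatch version, $g_\tau$ is the average gradient at $v_\tau$ of $b$ examples drawn from $S$ with replacement.

## 4 Excess Risk Analysis of Full-Batch Training

Our main result shows that full-batch training sees only the beginning of a zero-chain.

**Theorem 1.** *Let $K=\lceil2\log_2n\rceil+C_0$ for a suitable absolute integer $C_0$, and let $m>K$. Let $f:\mathbb R^m\to\mathbb R$ be an $O(1)$-smooth zero-chain that is affine on $\{\|w\|\le\tau\}$. There is a problem with $O(1)$-smooth losses and parameter $\theta=(w,y)$ of dimension $d_0=O(mn)$ such that $F(w,y)=f(w)$, $G^2\le2\|\nabla f(0)\|^2$, and the following hold.*

*(1) For every sample, every span method outputs a point with $w_{>K}=0$.*

*(2) For all $Q,B,\epsilon$ there is $d=\mathrm{poly}(n,m,Q,B,1/\tau,1/\epsilon)$ with this property. For every $(Q,B)$-method in $\mathbb R^d$, there is an isometry $U:\mathbb R^{d_0}\to\mathbb R^d$ such that, on the losses $\ell(U^\top\theta;z)$, the output $\hat\theta$ satisfies $\|w_{>K}\|\le\epsilon$ with probability at least $0.9$. Here $(w,y)=U^\top\hat\theta$.*

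The proof is in Appendix B.1. Sampling noise tilts the first chain direction by a polynomially small amount that identifies $S$. Smoothness allows the losses of the examples in $S$ to tilt the next direction twice as far. Examples outside $S$ cancel these changes in the population. After $K$ doublings the tilt has constant size, and the training losses can omit the next link entirely.

The next result, proved in Appendix B.2, shows that logarithmically many steps are always useful.

**Theorem 2.** *Suppose the losses are $L$-smooth. Fix $\beta_i\in[0,1]$ and define*

$$x_0=v_0=0,\qquad x_{i+1}=v_i-\nabla F(v_i)/L,\qquad v_{i+1}=x_{i+1}+\beta_i(x_{i+1}-x_i).$$

*Let $\hat x_i$ follow the same recursion with $F_S$ in place of $F$. For $t=\lfloor(\ln n)/8\rfloor$,*

$$\mathbb E\,\varepsilon_{\rm exc}(\hat x_t)\le2\varepsilon_{\rm exc}(x_t)+\frac{CG^2}{L\sqrt n}.$$

Below, we say that *full-batch training has excess risk at least $\epsilon$* on a class if two statements hold:

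- One problem in the class, of dimension $O(n\log n)$, forces this error on all span methods and all samples.
- In dimension polynomial in $n$, $Q$ and the normalized radius $B$, every $(Q,B)$-method incurs this error with probability at least $0.9$ on some problem in the class.

### 4.1 Results on Strongly Convex Problems

**Theorem 3.** *Consider problems with $L$-smooth losses, $\lambda$-strongly convex $F$, a minimizer of norm at most $R$, and $G\le2LR$. Let $\kappa=L/\lambda\ge C$.*

*(1) Full-batch training has excess risk at least $c\lambda R^2n^{-C/\sqrt\kappa}$.*

*(2) Some span method has expected excess risk at most $CLR^2n^{-1/(8\sqrt\kappa)}$.*

The proof is in Appendix B.3. For small $\epsilon$, the full-batch sample complexity is therefore $(1/\epsilon)^{\Theta(\sqrt\kappa)}$. Acceleration improves the exponent of the sample size as well as the running time.

### 4.2 Results on Convex Problems

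**Theorem 4.** *On the class $\mathcal P(L,R)$ the following hold.*

*(1) Full-batch training has excess risk at least $cLR^2/\log^2n$.*

*(2) Some span method has expected excess risk at most $CLR^2/\log^2n$.*

The proof is in Appendix B.4. The full-batch sample complexity is thus $\exp(\Theta(\sqrt{LR^2/\epsilon}))$. By Theorem 6 below, single-example SGD needs only $O(LR^2/\epsilon)$ samples on the same class. The gap persists under every choice of full-batch inner optimizer, outer rate, regularizer, stopping rule and injected noise.

### 4.3 Results on Nonconvex Problems

**Theorem 5.** *Consider problems with $L$-smooth losses, $\mu$-PŁ risk $F$, $\varepsilon_{\rm exc}(0)\le\Delta$, and $G^2\le4L\Delta$. Let $\kappa=L/\mu\ge C$.*

*(1) Full-batch training has excess risk at least $c\Delta n^{-C/\kappa}$.*

*(2) Early-stopped gradient descent has expected excess risk at most $C\Delta n^{-1/(8\kappa)}$.*

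The proof is in Appendix B.5. It matters greatly where the PŁ condition is imposed. On the training losses, as in [2, 7], it supports rates of order $1/n$. On the population risk alone, the best full-batch rate is $n^{-\Theta(1/\kappa)}$.

## 5 Excess Risk Analysis of Minibatch Lookahead

We now allow any batch size. Let $T$ be the total number of inner steps.

**Theorem 6.** *Fix $b,k,T\ge1$ and $\alpha\in(0,1]$.*

*(1) Suppose $\eta\le1/(2L)$ and $k\le n/(2b)$. On every problem in $\mathcal P(L,R)$, after $\lfloor n/(2bk)\rfloor$ rounds, the average $\bar v$ of the points where gradients were taken satisfies*

$$\mathbb E\,\varepsilon_{\rm exc}(\bar v)\le\frac{8R^2b}{\alpha\eta n}.$$

*(2) For each $\eta\le1/L$ there is a problem in $\mathcal P(L,R)$, whose population risk is a quadratic in one coordinate, with the following property. For every fixed schedule of inner rates in $(0,\eta]$, with probability at least $0.9$, all fast and slow weights and all their convex combinations have excess risk at least*

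$$cR^2\min\left\{\frac{b}{\alpha\eta n\log(nT)},\ \frac1{\eta k},\ \frac L{\log n}\right\}.$$

The proof is in Appendix C. Suppose $\eta\le1/(2L)$, $k\le\alpha n/(2b)$ and $b\le\alpha\eta Ln$. Then the two bounds agree up to $O(\log(nT))$, so half an epoch is already nearly optimal in the worst case. Convex losses behave differently: with zero optimal risk, longer training reaches $O(1/n)$ at every batch size [3].

The proof also covers SLRLA with a fixed schedule and regularization weight $\beta$, provided its inner rates $\eta'$ satisfy $0<\eta'/(1-\eta'\beta)\le\eta$. In that case the lower bound holds with $\alpha$ replaced by $1$ and the middle term removed.

**Limitation Discussion.** These are worst-case results on constructed losses, and we report no experiments. They do not contradict [2], which assumes convexity or the PŁ condition for the training loss. Theorem 6 leaves a logarithmic gap, and it does not cover minibatch momentum, adaptive inner optimizers or reshuffling.

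## 6 Conclusion

For smooth losses in high dimension, the sample complexity of full-batch training is exponential in the iteration complexity of each of the three population classes studied here. Weak quasi-convexity of every loss does not remove this barrier. Small minibatches do, and in the range of Theorem 6 the worst-case test error of lookahead is governed by its total step length in one epoch, $\alpha\eta n/b$.

## A Auxiliary Lemmas

Fix a nonincreasing $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

**Lemma 1.** *(a) Let $P,M$ be $O(1)$-Lipschitz affine maps. Put $\gamma=\chi(\|P\|^2/\|M\|^2)$ where $M\ne0$, and $\gamma=0$ elsewhere. Suppose $E$ is $O(1)$-smooth and*

$$|E|\lesssim\|M\|^2,\qquad\|\nabla E\|\lesssim\|M\|\qquad\text{on }\{\|P\|\le\|M\|\}.$$

*Then $\gamma E$ is $O(1)$-smooth and obeys these two bounds everywhere. It vanishes, with its gradient, outside $\{\|P\|<\|M\|\}$.*

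*(b) Suppose finitely many $O(1)$-smooth functions have gradients that are nonzero on pairwise disjoint sets. Then any combination with coefficients in $[-1,1]$ is $O(1)$-smooth.*

*Proof.* (a) Where $M\ne0$, we have $\|\nabla\gamma\|\lesssim\|M\|^{-1}$ and $\|\nabla^2\gamma\|\lesssim\|M\|^{-2}$. The product rule gives the two bounds and an $O(1)$ local Lipschitz constant for $\nabla(\gamma E)$. The bounds also show that $\gamma E$ is $C^1$ across $\{M=0\}$, with zero gradient there. A segment either lies in this affine subspace or meets it at most once, so the Lipschitz bound is global.

(b) At most two terms contribute to the difference of the gradients at two given points. ∎

**Lemma 2.** *The unit sphere in $\mathbb R^p$ contains at least $e^{p/8}$ points at pairwise distance at least $1$.*

*Proof.* The caps $\{x:\langle x,u\rangle>1/2\}$ around the points $u$ of a maximal such family cover the sphere. Each cap has normalized measure at most $e^{-p/8}$. ∎

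We construct normalized instances. Rescaling the losses and the parameter then gives the stated values of $L$ and $R$, or $L$ and $\Delta$.

## B Proofs of the Results in Section 4

### B.1 Proof of Theorem 1

**Step 1. Data and tilted subspaces.** Put

$$a_j=\min\{1,2^{j-K}\},\qquad D=\mathrm{diag}(a_1,\dots,a_m),\qquad\delta=na_1.$$

For large $C_0$, we have $n\delta\le1/2$, and $\delta\sqrt K$ is below any prescribed absolute constant. Let $\Pi$ project onto the first $K$ coordinates, and let $u_1$ be the first basis vector.

Let $z$ be uniform on $\{1,\dots,N\}$, where $N=300n$, and call this distribution $\bar p$. Identify a sample $S$ with its empirical distribution $p_S$. There are at most $2^{2N}$ samples, so Lemma 2 gives unit vectors $c_S\in\mathbb R^{12N}$ at pairwise distance at least $1$.

Write $y=(y_1,\dots,y_m)$, with $y_1\in\mathbb R^N$ and the other blocks in $\mathbb R^{12N}$. Define

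$$J_Sw=\big(\delta w_1(p_S-\bar p),\ a_2w_2c_S,\ \dots,\ a_mw_mc_S\big),\qquad V_S=\{(w,J_Sw):w=\Pi w\}.$$

Since distinct empirical distributions are at distance at least $1/n$,

$$\|J_S\|\le1,\qquad\|(J_S-J_{S'})w\|\ge\|Dw\|\quad(S\ne S').\tag{1}$$

**Step 2. A truncated chain.** We use a linear map $t=t(w)$, the quantity $\rho=\|Dt\|$, and a function $f^\circ$ with the following properties.

- **(H1)** $t(w)=w$ whenever $w=\Pi w$. The maps $w\mapsto Dt$ and $w\mapsto J_St$ have norm $O(1)$.
- **(H2)** $f^\circ$ is $O(1)$-smooth and depends only on $\Pi w$. On $\{\|w\|\le\tau\}$, $f^\circ$ and $f$ are the same affine function of $w_1$.
- **(H3)** Everywhere, $|f-f^\circ|\lesssim\rho^2$, $\|\nabla f-\nabla f^\circ\|\lesssim\rho$, and $\sum_{j\ge2}a_j^2(\partial_jf)^2\lesssim\rho^2$.

Here we take $t=w$ and $f^\circ=f\circ\Pi$. Properties (H1) and (H2) are immediate, since $\nabla f(0)$ is parallel to $u_1$. Smoothness and the zero-chain property give $\|\nabla_{>j}f(w)\|\lesssim\|w_{\ge j}\|$. Because $\|w_{\ge K}\|\le\rho$, the first two bounds in (H3) follow. Summing the geometric weights gives the third:

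$$\sum_{j\ge2}a_j^2(\partial_jf)^2\lesssim\sum_{j=2}^Ka_j^2\|w_{\ge j-1}\|^2+\|w_{\ge K}\|^2\lesssim\rho^2.$$

The remaining steps use only (H1)–(H3) and the smoothness of $f$.

**Step 3. The target is close to an unbiased training loss.** Define

$$T_S(w,y)=f^\circ(w+J_S^\top y),$$

$$\nu_z=f(w+\delta y_{1,z}u_1)-\frac1N\sum_{z'}f(w+\delta y_{1,z'}u_1).$$

The function $T_S$ depends only on the orthogonal projection of $\theta$ onto $V_S$. The functions $\nu_z$ are $O(1)$-smooth and have mean zero. Put $\nu_S=\sum_zp_S(z)\nu_z$ and $E_S=T_S-f-\nu_S$. Then $E_S$ is $O(1)$-smooth. By (H2), it vanishes on $\{\|\theta\|\le\tau/2\}$. We claim that

$$|E_S|\lesssim\rho^2,\qquad\|\nabla E_S\|\lesssim\rho\qquad\text{on }\mathcal C_S=\{2\|y-J_St\|\le\rho\}.\tag{2}$$

On $\mathcal C_S$ we have $\|y_{\ge2}\|\le3\rho/2$ and $\|y_1\|\le2n\rho$. Hence $\delta\|y_1\|\le\rho$, and $h=J_S^\top y$ satisfies $\|h\|\lesssim\rho$. Taylor expansion and (H3) give

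$$T_S=f(w)+h_1\partial_1f(w)+O(\rho^2),$$

$$\nabla T_S=\big(\nabla f(w),\ \delta\,\partial_1f(w)(p_S-\bar p),\ 0,\dots,0\big)+O(\rho).$$

On the other hand,

$$f+\nu_S=f(w)+\sum_z(p_S-\bar p)(z)\,f(w+\delta y_{1,z}u_1).$$

The coefficients sum to zero and have total absolute value at most $2$. Each shift has length at most $\rho$, and $h_1=\delta\langle p_S-\bar p,y_1\rangle$. Thus $f+\nu_S$ has the same two expansions, which proves (2).

**Step 4. The losses.** Let $\gamma_S$ be the function in Lemma 1(a) with $P=2(y-J_St)$ and $M=Dt$. By (1), the sets $\{2\|y-J_St\|<\rho\}$ are pairwise disjoint.

Choose a set of $n$ examples containing the support of $S$. Let $\omega_S(z)=1$ on this set and $\omega_S(z)=-1/299$ elsewhere, so that $\mathbb E_z\omega_S(z)=0$. Define

$$\ell(\theta;z)=f(w)+\nu_z(\theta)+\sum_S\omega_S(z)\gamma_S(\theta)E_S(\theta).\tag{3}$$

These losses are $O(1)$-smooth by Lemma 1, and their mean is $f(w)$. Differentiating at $0$ gives $G^2\le(1+\delta^2)\|\nabla f(0)\|^2$.

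We have $F_S=T_S$ wherever $\gamma_S=1$, and also on $\{\|\theta\|\le\tau/2\}$. On $V_S$ we have $P=0$ and $\rho\ge a_1\|\theta\|/2$. Since $P$ and $M$ are $O(1)$-Lipschitz, there is $\xi=ca_1\tau$ such that

$$F_S=T_S\quad\text{whenever }\mathrm{dist}(\theta,V_S)\le\xi.\tag{4}$$

**Step 5. Trapping the algorithm.** By (4), gradients at points of $V_S$ lie in $V_S$. Induction proves part (1).

For part (2), draw $U$ uniformly among isometries. Fix $S$ and the algorithm's random seed, and run the algorithm with the oracle for $T_S(U^\top\cdot)$. This run is determined by $U|_{V_S}$. Given that restriction, $U|_{V_S^\perp}$ is a uniform isometry into $(UV_S)^\perp$. Each of the $Q+1$ query and output points $x$ therefore satisfies

$$\mathbb E\,\mathrm{dist}(U^\top x,V_S)^2\le\frac{B^2d_0}{d-d_0}.$$

Put $\xi'=\min\{\epsilon,\xi/2\}$ and take $d-d_0\ge10(Q+1)B^2d_0/\xi'^2$. By Markov's inequality, all these distances are at most $\xi'$ with probability at least $0.9$. On that event, (4) shows that the run coincides with the run on the true oracle. Its output has $\|w_{>K}\|\le\epsilon$. Averaging gives a fixed $U$ with the same probability over $S$ and the seed. ∎

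### B.2 Proof of Theorem 2

Let $X_i=\max_{j\le i}\|x_j\|$. Then $\|v_i\|\le3X_i$ and $X_{i+1}\le6X_i+G/L$, so $X_i\le6^iG/L$. Since $v_i$ does not depend on $S$,

$$\big(\mathbb E\|\nabla F_S(v_i)-\nabla F(v_i)\|^2\big)^{1/2}\le\frac{G+L\|v_i\|}{\sqrt n}\le\frac{4\cdot6^iG}{\sqrt n}.$$

Put $e_i=\max_{j\le i}(\mathbb E\|\hat x_j-x_j\|^2)^{1/2}$. Smoothness of $F_S$ gives $e_{i+1}\le6e_i+4\cdot6^iG/(L\sqrt n)$. Hence

$$e_t\lesssim\frac{7^tG}{L\sqrt n}\le\frac{G}{Ln^{1/4}}.$$

Finally, smoothness and $\|\nabla F\|^2\le2L\varepsilon_{\rm exc}$ give $\varepsilon_{\rm exc}(\hat x_t)\le2\varepsilon_{\rm exc}(x_t)+L\|\hat x_t-x_t\|^2$. ∎

For suitable $\beta_i\in[0,1]$, the following classical bounds hold for the exact iterates:

- $\varepsilon_{\rm exc}(x_t)\le LR^2(1-\kappa^{-1/2})^t$ for strongly convex $F$ [18].
- $\varepsilon_{\rm exc}(x_t)\lesssim LR^2/(t+1)^2$ for convex $F$ [18].
- $\varepsilon_{\rm exc}(x_t)\le\Delta(1-1/\kappa)^t$ for PŁ risks, with $\beta_i=0$ [21].

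Substituting them into Theorem 2 proves part (2) of Theorems 3–5.

### B.3 Proof of Theorem 3

**Step 1. A convex chain.** Let $(Aw)_1=w_1$ and $(Aw)_j=w_j-w_{j-1}$ for $j\ge2$. Define

$$r=u_1-Aw,\qquad g(r)=\frac12\|r\|^2+\int_{\|r-u_1\|}^\infty s\,\chi(12s)\,ds,\qquad f(w)=g(r).\tag{5}$$

Then $f(w)=\frac12-w_1+\psi(\|Aw\|)$, where $\psi'(s)=s(1-\chi(12s))$ is nonnegative and nondecreasing. So $f$ is convex, $O(1)$-smooth, and affine on $\{\|w\|\le1/48\}$. It is a zero-chain because $A^\top A$ is tridiagonal.

**Step 2. Adding strong convexity.** Apply Theorem 1 with $m=2K$. After any embedding, add $\frac{\lambda_0}2\|\theta\|^2$ to each loss, with $\lambda_0=\Theta(1/\kappa)\le1/4$ chosen to give condition number $\kappa$. This known term reveals nothing and preserves the span property, so Theorem 1 still applies.

Let $q\in[1/2,1)$ solve $(1-q)^2=\lambda_0q$. Then $q\ge e^{-2\sqrt{\lambda_0}}$. The vector

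$$w_j^*=\frac{q^j+q^{2m+1-j}}{1+q^{2m+1}}$$

solves $(2+\lambda_0)w_j=w_{j-1}+w_{j+1}$ with $w_0=1$ and $w_{m+1}=w_m$. Since $\|Aw^*\|\ge1/4$, the integral in (5) vanishes near $w^*$. Thus $(w^*,0)$ is the population minimizer.

From $q^j/2\le w_j^*\le2q^j$ we get $\|w^*_{>K}\|^2\ge q^{2K}\|w^*\|^2/32$. Take $\epsilon=\|w^*_{>K}\|/2$ in Theorem 1. Strong convexity gives excess risk at least $c\lambda_0q^{2K}\|w^*\|^2$, and $q^{2K}\ge n^{-C/\sqrt\kappa}$. ∎

### B.4 Proof of Theorem 4

**Step 1. Centering the construction at the minimizer.** Use (5) with $m=K+1$. Put $\theta^*=(\mathbf 1,0)$, so $\|\theta^*\|^2=m$ and $(r,y)$ is a linear function of $\theta-\theta^*$. In Appendix B.1, now choose

$$t_j=w_j-w_m=\sum_{i>j}r_i,\qquad f^\circ(w)=g(\Pi r).$$

Property (H1) holds because $\|D\mathbf 1\|$ and $\|J_S\mathbf 1\|$ are $O(1)$. Property (H2) holds because $A$ is lower triangular. For $j\ge2$ we have $|\partial_jg(r)|\le|r_j|=|t_{j-1}-t_j|$, and $|r_m|=|t_K|\le\rho$. These facts give (H3).

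By Cauchy–Schwarz, $|t_j|\le\sqrt{m-j}\,\|r\|$. Hence $\rho\le\frac43\|r\|$, and

$$\|y\|\le\tfrac32\rho+\delta\sqrt K\|r\|\le3\|r\|\qquad\text{on }\mathcal C_S.\tag{6}$$

Also $T_S=g(r')$, where $r'=\Pi(r-AJ_S^\top y)$. We have $\|r'-r\|\le\rho+2\|y\|$ everywhere, and $\|r'\|\le7\|r\|$ on $\mathcal C_S$.

**Step 2. Cutting off the noise.** Since $\nabla g(0)=0$, wherever $\|y\|\le3\|r\|$ we have

$$|\nu_z|\lesssim\delta\|r\|^2,\qquad\|\nabla_{(r,y)}\nu_z\|\lesssim\delta\|r\|.\tag{7}$$

Let $\zeta$ be the function in Lemma 1(a) with $P=(Dt,y)$ and $M=r/6$. Replace $\nu_z$ by $\zeta\nu_z$, both in $E_S$ and in (3). The new noise has mean zero, and it is $O(1)$-smooth by (7).

The new $E_S$ still vanishes on a ball of absolute radius about $0$, because $\zeta=1$ there. It also satisfies (2). This is unchanged where $\zeta$ is locally $1$. At other points of $\mathcal C_S$, we have $\|r\|\lesssim\rho+\|y\|$. Since $\delta\sqrt K$ is small, (6) then gives $\|r\|\lesssim\rho$, and (7) and Lemma 1 bound the added term $(1-\zeta)\nu_S$.

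Steps 4 and 5 of Appendix B.1 therefore apply. In particular, $F=f$ is convex.

**Step 3. Weak quasi-convexity.** Let $\mathcal L$ be either of the operators

$$u\mapsto u,\qquad u\mapsto\langle\nabla u,\theta-\theta^*\rangle-u.$$

Since $\ell(\theta^*;z)=0$, it suffices to prove $\mathcal L\ell\ge0$. The integral in (5) is at most $1/288$, has gradient of norm at most $1/12$, and vanishes unless $\|r\|\ge11/12$. Consequently,

$$\tfrac14\|r\|^2\le\mathcal Lf\le\|r\|^2,\qquad\tfrac14\|r'\|^2\le\mathcal LT_S\le\|r'\|^2.$$

The functions $\gamma_S$ and $\zeta$ are constant along rays from $\theta^*$. At a given point at most one $\gamma_S$ is nonzero. Put $e=\omega_S(z)\gamma_S\in[-1/299,1]$, with $e=0$ if there is no such $S$. Then

$$\mathcal L\ell=\big[(1-e)\mathcal Lf+e\mathcal LT_S\big]+\zeta\,(\mathcal L\nu_z-e\mathcal L\nu_S).$$

There are two cases for the bracket.

- If $e<0$, it is at least $(\frac14-\frac{49}{299})\|r\|^2\ge\|r\|^2/16$.
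- If $e\ge0$, it is nonnegative. If also $\zeta\ne0$, then $\|r'-r\|\le\|r\|/2$, so it is again at least $\|r\|^2/16$.

By (7), the last term is $O(\delta\zeta\|r\|^2)$. Thus $\mathcal L\ell\ge0$ for large $C_0$.

**Step 4. Excess risk.** Take $\epsilon=1/2$ in the trapping argument. The output has $\sum_jr_j=1-w_m\ge1/2$, so

$$F\ge\tfrac12\|r\|^2\ge\frac1{8m}=\frac{\|\theta^*\|^2}{8m^2}.$$

Since $\min F=0$ and $m=O(\log n)$, the proof is complete. ∎

### B.5 Proof of Theorem 5

Let $q=1-1/\kappa_0$ with $\kappa_0\ge2$, and let $m=2K+2$. Put $\sigma(x)=1-\chi(2x)$ and $\pi(x)=\min\{x+1,0\}^2$. Define $\phi$ by

$$\phi(1)=1,\qquad\phi'(x)=\tfrac14\min\{1,(x+3)_+,2(1-x)_+\}.$$

Then $0\le\phi\le1$. Checking the intervals separated by $-2$, $1/2$ and $1$ shows that $p=1-\phi+\pi$ satisfies $p\lesssim(p')^2$. Moreover, $|p'|\ge1/4$ on $(-\infty,1/2]$.

With $x_0=1$ and $x_j=w_j/q^j$, define

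$$f(w)=\sum_{j=1}^mq^{2j}\big[1-\sigma(x_{j-1})\phi(x_j)+\pi(x_j)\big].$$

This function is $O(1)$-smooth, has minimum $0$, and is affine on $\{\|w\|\le q^m/4\}$. Its derivatives are

$$-\partial_jf=q^j\big[\sigma(x_{j-1})\phi'(x_j)-\pi'(x_j)+q^2\sigma'(x_j)\phi(x_{j+1})\big],$$

with the last term omitted for $j=m$. Hence $f$ is a zero-chain. All three terms in the bracket are nonnegative.

Let $i$ be the first index with $x_i<1/2$. For $j\le i$, or for every $j$ if there is no such index, the $j$-th summand equals $q^{2j}p(x_j)\lesssim(\partial_jf)^2$. For $j>i$, it is at most $q^{2j}+(\partial_jf)^2$. Furthermore,

$$\sum_{j>i}q^{2j}\le\kappa_0q^{2i}\le16\kappa_0(\partial_if)^2.$$

Thus $f\lesssim\kappa_0\|\nabla f\|^2$, and a choice $\kappa_0=c\kappa$ gives the required condition number.

Apply Theorem 1 with $\epsilon=q^m/4$. At the output, $\sigma(x_j)=0$ for all $j>K$. Therefore

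$$f(w)\ge\sum_{j=K+2}^mq^{2j}\ge\tfrac12q^{2K+2}f(0)\ge\tfrac12n^{-C/\kappa}f(0).\qquad∎$$

## C Proofs of the Results in Section 5

### C.1 Proof of Theorem 6(1)

A minibatch loss $\ell_{\mathcal B}$ is nonnegative and $L$-smooth, so $\|\nabla\ell_{\mathcal B}\|^2\le2L\ell_{\mathcal B}$. By weak quasi-convexity, an inner step from $v$ decreases $\|v-\theta^*\|^2$ by at least $\eta\ell_{\mathcal B}(v)$. Convexity of the squared norm lets us telescope over rounds, as in [2]:

$$\alpha\eta\sum_i\ell_{\mathcal B_i}(v_i)\le R^2.$$

At most $n/2$ indices are drawn in total. Given the past, each index drawn at step $i$ was unused in earlier steps with probability at least $1/2$. Its example is then independent of $v_i$. Hence $\mathbb E\,\ell_{\mathcal B_i}(v_i)\ge\frac12\mathbb E F(v_i)$. There are at least $n/(4b)$ steps, so convexity of $F$ gives the bound. ∎

### C.2 Proof of Theorem 6(2)

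Write step $i$ as $v_i^+=v_i-\eta_ig_i$. We use two properties of lookahead:

- Each $v_i$ is a convex combination of $0$ and earlier points $v_j^+$.
- We have $v_i=\sum_{j<i}\lambda_{ij}(v_j^+-v_j)$, with deterministic $\lambda_{ij}\in[0,1]$. For each $i$, at most $k$ of these exceed $\alpha$.

A regularized step with rate $\eta'$ is a convex combination of its anchor and an ordinary step with rate $\eta'/(1-\eta'\beta)$. Thus SLRLA has both properties with $\alpha=1$ and $k=0$.

**Step 1. The losses.** Normalize so that $R=1$ and $\eta\le1$. Fix a small absolute constant $\epsilon_0$. The parameters $s\in(0,1/2]$ and $\mu\le c$ are chosen in Step 3.

Let $z$ be uniform on the signed basis vectors of $\mathbb R^N$, where $N=10n^2$. With probability at least $0.95$, the sample consists of $n$ orthonormal vectors. For every such set $S$, define the following.

- The unit vector $c_S$ is chosen by Lemma 2, with pairwise distances at least $1$.
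- The weight $\omega_S(z)$ equals $1$ on $S$ and $-n/(2N-n)$ elsewhere.
- The set $\mathcal K_S$ consists of all $Y\in\mathrm{span}\,S$ with $\langle z,Y\rangle\ge s$ for every $z\in S$.
- The gate is $\Gamma_S(Y)=\chi(4\,\mathrm{dist}(Y,\mathcal K_S)^2/s^2)$.

For $S'\ne S$, the set $\mathcal K_{S'}$ is at distance at least $s$ from $\mathrm{cone}(S)$, which contains $\mathcal K_S$. So the gates are nonzero on disjoint sets. Their gradients have norm $O(1/s)$ and Lipschitz constant $O(1/s^2)$.

Put $\varphi(x)=(1-x_+^2)_+^2$. With $x=\langle c_S,X\rangle$, define

$$\Psi_S(Y,X)=\epsilon_0s\,\Gamma_S(Y)\,x\,\chi\!\left(\frac{\|X\|^2}{s^2}\right)+\chi\!\left(\frac{16\|X-xc_S\|^2}{x^2}\right)(1-\varphi(x)).$$

The second term is zero for $x\le0$. Both terms are $O(1)$-smooth, the second by Lemma 1(a). The second terms for different $S$ are nonzero on disjoint cones. Let

$$\Phi_z(Y,X)=1-\chi\!\left(\frac{\|(Y,X)\|^2}{400}\right)\Big[\mu\langle z,Y\rangle\chi(4\|X\|^2)+\sum_S\omega_S(z)\Psi_S(Y,X)\Big].$$

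By Lemma 1(b), $\Phi_z$ is $O(1)$-smooth, and its mean over $z$ is $1$. For $\|X\|\ge1/2$, only the second terms of the $\Psi_S$ remain, so $\Phi_z\ge0$. For $\|X\|\le1/2$, we have $\Phi_z\ge9/16-20\mu-\epsilon_0\ge1/2$.

Write $\theta=(w,\sqrt\mu\,y,\sqrt\mu\,h)$ and $r=1-w$. Define

$$\ell(\theta;z)=\mu r^2\Phi_z(y/r,h/r),$$

with value $0$ at $r=0$. Since $\Phi_z-1$ is supported in a ball of radius $20$, differentiation shows that $\ell$ is $O(1)$-smooth in $\theta$. It is nonnegative and homogeneous of degree two about $\theta^*=(1,0,0)$, so $\langle\nabla\ell,\theta-\theta^*\rangle=2\ell$. The population risk is $F=\mu(1-w)^2$. Thus the problem belongs to the required class.

**Step 2. One step.** Fix an orthonormal sample $S$, and consider a point satisfying

$$0\le w\le\tfrac12,\quad y\in\mathrm{cone}(S),\quad h=Hc_S,\quad0\le H\le3,\quad\|y\|\le w+H.\tag{8}$$

Put $Y=y/r$ and $x=H/r$. At this point the outer cutoff is locally $1$, and the terms belonging to other samples vanish with their gradients. Let $\bar z$ be the minibatch mean. The minibatch average of $\Phi_z$ is

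$$\Phi=\varphi(x)-\mu\langle\bar z,Y\rangle\chi(4x^2)-\epsilon_0s\,\Gamma_S(Y)\,x\,\chi(x^2/s^2).$$

Its $X$-gradient is $-\Lambda c_S$, where $\Lambda=-\partial_x\Phi$. The terms of $\Lambda$ containing $\chi'$ are nonpositive, have size $O((\mu+\epsilon_0)x)$, and vanish for $x>1/2$. Hence

$$3x(1-x^2)_++\epsilon_0s\,\Gamma_S(Y)\chi(x^2/s^2)\le\Lambda\le\min\{2,\,4x+s\},\tag{9}$$

and $\Lambda=0$ for $x\ge1$. Moreover,

$$-\nabla_Y\Phi=\mu\chi(4x^2)\bar z+e,\qquad e\in\mathrm{cone}(S),\quad\|e\|\le\Lambda.$$

Indeed, $\nabla\Gamma_S(Y)\in\mathrm{cone}(S)$, and $e$ has norm $O(\epsilon_0x)$ and vanishes for $x>s$.

The increments in step $i$ are

$$\Delta H=\eta_ir\Lambda,\qquad\Delta y=-\eta_ir\nabla_Y\Phi,\qquad\Delta w=\eta_i\mu r\big(2\Phi+\Lambda x-\langle\nabla_Y\Phi,Y\rangle\big).$$

All three terms in $\Delta w$ are nonnegative. Since $\Phi\ge1/2$ for $x\le1/2$, we get $\|\Delta y\|\le\Delta w+\Delta H$. Also, $H$ increases only when $H<1$, and then by at most $2$. Thus the step preserves every condition in (8), except possibly $w\le1/2$.

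We also have $\Delta w\lesssim\eta_i\mu(\varphi(x)+\Lambda)$. Combining this with (9) gives

$$\Delta w\lesssim\begin{cases}\eta_i\mu&\text{always},\\ \mu\,\Delta H&\text{if }x\ge1/4,\\ \mu\,\Delta\log(s+H)&\text{if }\Gamma_S(Y)=1.\end{cases}\tag{10}$$

In the last case, (9) gives $\varphi+\Lambda\lesssim\Lambda/(s+x)$ and $\Delta H\lesssim s+H$, which imply the stated bound. None of these constants depends on $s$.

**Step 3. Every example is recorded before $w$ reaches $1/4$.** Let $I_j$ indicate that $\|h\|<|r|/4$ at $v_j$. For a fixed $i$, define

$$a_j=\frac{\mu\min\{\lambda_{ij},\alpha\}\eta_jI_j}b,\qquad\bar a=\frac{\mu\alpha\eta}b,\qquad W_i=b\sum_{j<i}a_j.$$

Each $a_j\in[0,\bar a]$ is determined before minibatch $j$ is drawn. Let $n_{j,z}$ count the copies of $z$ in that minibatch. For $Z\sim\mathrm{Bernoulli}(1/n)$ and $0\le a\le\bar a$, we have $\mathbb E e^{-aZ/\bar a}\le e^{-a/(2n\bar a)}$. Apply this successively to the draws, then use Markov's inequality and a union bound. With probability at least $0.95$,

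$$\sum_{j<i}a_jn_{j,z}\ge\frac{W_i}{2n}-\bar a\log(20nT)\qquad\text{for all }i\le T,\ z\in S.\tag{11}$$

Suppose (8) holds at $v_1,\dots,v_i$. By the first two cases of (10), at $v_i$ we have

$$w\lesssim\mu(1+\eta k)+W_i.$$

If $\mu(1+\eta k)$ is small, then $w\ge1/4$ implies $W_i\ge c_1$ for an absolute constant $c_1\in(0,1]$. Choose

$$s=\frac{c_1}{8n},\qquad\mu=c\min\left\{\frac b{\alpha\eta n\log(nT)},\ \frac1{\eta k},\ \frac1{\log n}\right\},$$

with $c$ sufficiently small. All increments of $y$ lie in $\mathrm{cone}(S)$. So whenever $w\ge1/4$ at $v_i$, (11) yields

$$\langle z,y\rangle\ge\frac12\sum_{j<i}a_jn_{j,z}\ge s\qquad\text{for every }z\in S.$$

In particular, $\Gamma_S(Y)=1$ at every such point.

**Step 4. An invariant convex set.** Let $\mathcal G$ be the set of points satisfying (8) and

$$w\le\tfrac14+C_1\mu\big(1+\log(1+H/s)\big),\tag{12}$$

where $C_1$ exceeds the constants in (10). This set is convex and contains $0$. For small $c$, the right side of (12) is at most $1/2$ whenever $H\le3$.

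We argue by induction on the event (11). Suppose all earlier points lie in $\mathcal G$. Then $v_i\in\mathcal G$ by convexity. If $w<1/4$ at $v_i$, the first case of (10) gives (12) at $v_i^+$. Otherwise $\Gamma_S(Y)=1$ by Step 3, and the third case preserves (12). Thus $v_i^+\in\mathcal G$.

With probability at least $0.9$, all iterates and their convex combinations therefore have $w\le1/2$. Their excess risk is at least $\mu/4$, and rescaling gives the theorem. ∎
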